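\documentclass[11pt]{article}
\usepackage{times}
\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{The Price of Pulsing: Switching Costs and Periodic Review\\
for Degenerate Controlled Diffusions with $C^{1,1}$ Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work bounds what a seller loses when she must hold each advertising decision for a while instead of revising it continuously. Her state is a controlled diffusion in $\R^d$ with an arbitrary compact set of actions. The noise may be degenerate and may depend on the action. We assume that the data are bounded and Lipschitz, with Lipschitz gradients in the state, and that the horizon is finite or the discount rate is large. Nothing is assumed about the value function or the optimal policy.

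We prove that a cost $K$ per switch lowers the value by at most $CK^{1/2}$, and that confining decisions to dates $\Delta$ apart lowers it by at most $C\Delta\log^3(1/\Delta)$. The general bounds in the literature, which require only Lipschitz data, have orders $K^{1/3}$ and $\Delta^{1/4}$. Without noise, and with data that are $C^{1,1}$ in time as well, the first bound becomes $CK^{2/3}$. Examples show that none of the three exponents can be raised under these assumptions. The proofs rest on two ways of smoothing a supersolution of the Hamilton-Jacobi-Bellman (HJB) equation which remain accurate at its kinks.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider an online seller who divides her spare effort between building a reputation and processing orders. Bradonji\'c, Causley and Cohen~\cite{BCC} model her reputation as a controlled diffusion in order to explain why such sellers \emph{pulse}, that is, alternate between spells of the two activities. Their optimal seller advertises below a critical reputation and processes above it. However, a diffusion that reaches a level crosses it infinitely often, so this policy does not consist of finitely many spells. Deterministic advertising models meet the same obstacle, since their optimum may be an infinitely fast chattering~\cite{Sasieni,Feinberg}.

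Spells of positive length appear once there is a friction. One such friction is a cost of reorganizing, studied by Hahn and Hyun~\cite{HahnHyun}. It is set aside in~\cite{BCC} as a feature of large companies that can shift any fraction of their staff. Another is a calendar, under which decisions are reviewed only at fixed dates. The frictionless model describes a real seller only if these frictions cost her little. We therefore ask how much they can cost. We also allow the finite horizon and the continuum of staffing levels that~\cite{BCC} proposes for future work.

The question has a long history in control theory. Convergence as the switching cost $K$ vanishes goes back to Evans and Friedman~\cite{EF} and to Capuzzo Dolcetta and Evans~\cite{CDE}. For degenerate equations with Lipschitz data, Barles and Jakobsen~\cite[Theorem~2.3]{BJ} proved the rate $K^{1/3}$, which also appears in recent applications~\cite{HaJeon}. Reisinger and Forsyth~\cite{RF} observed that this order did not seem sharp in their computations. For review dates $\Delta$ apart, Krylov~\cite{Krylov99} proved the rate $\Delta^{1/6}$, and Jakobsen, Picarelli and Reisinger~\cite{JPR} improved it to $\Delta^{1/4}$.

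Faster rates are known when the frictionless solution is smooth or explicit. Examples are Dixit's analysis of hysteresis~\cite{Dixit} and the square-root law for fixed transaction costs~\cite{AMS}. A first-order expansion in $\Delta$ is available for controlled jump processes~\cite{Zhong}. Without noise, rounding a relaxed control loses $O(1/N)$ with $N$ switches~\cite{SBD}, and there are further estimates under structural hypotheses on the system~\cite{Veliov,CGPT}. In general, though, the value function of a degenerate problem has kinks even when the data are smooth, and little is known about the optimal policy.

We show that one more derivative of the \emph{data} is enough. For bounded data that are Lipschitz in time and $C^{1,1}$ in the state, on the whole space, with a finite horizon or a large discount rate, the two losses are at most
\[
 CK^{1/2}\qquad\text{and}\qquad C\Delta\log^3(1/\Delta).
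\]
These are Theorems~\ref{thm:K} and~\ref{thm:Delta}. The constants depend neither on the number of actions nor on any lower bound for the noise. For deterministic finite-horizon problems that are $C^{1,1}$ in time and state, $N$ switches suffice for a loss of $C/N^2$. To our knowledge, none of these bounds was known in this generality.

Our plan follows that of~\cite{Krylov99,Krylov00,BJ}: smooth the constrained value function and obtain an approximate supersolution of the frictionless equation. In those papers a smoothing of width $\varepsilon$ costs $O(\varepsilon)$, both at the kinks and through the variation of the coefficients. The new point is to reduce both errors to $O(\varepsilon^2)$, up to a logarithm in the case of review dates.

The paper is organized as follows. Section~\ref{sec:model} gives the model and the standard facts that we use. Section~\ref{sec:K} treats switching costs, and Section~\ref{sec:Delta} treats review dates. Section~\ref{sec:lower} presents reduced models which show that the exponents are optimal. Section~\ref{sec:conclusion} discusses what remains open, and the Appendix proves a lemma used in Section~\ref{sec:Delta}.

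\section{Resource Allocation with Degenerate Noise}
\label{sec:model}

Consider a seller with wealth $Z$, market share reputation $R\in[0,1]$ and excess rate $\mu$. A variant of the model in~\cite{BCC} is
\[
 dZ_t=(1-\mu_t)h(R_t)\,dt,\qquad
 dR_t=\big(r(\mu_t)(1-R_t)-\kappa R_t\big)\,dt+s(\mu_t)R_t(1-R_t)\,dB_t .
\]
Here $h$ is a smooth price, the response $r\ge0$ may be S-shaped, and the volatility $s$ depends on her activity. She maximizes the expectation of a smooth utility of $Z_T$. Wealth has no noise of its own, so the problem is degenerate. On a finite horizon the state stays in a bounded set, and after a truncation outside that set the model belongs to the following class.

\subsection{Mathematical Formulation}

Let $A$ be a compact metric space of actions and $B$ an $m$-dimensional Brownian motion. A control $\alpha$ is an $A$-valued process on $[0,\infty)$, progressively measurable for the filtration of $B$. From the initial point $(t,x)\in\R\times\R^d$, the state and the payoff are
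\begin{gather*}
 dX_s=b_{\alpha_s}(t+s,X_s)\,ds+\sigma_{\alpha_s}(t+s,X_s)\,dB_s,\qquad X_0=x,\\
 J(t,x;\alpha)=\E\Big[\int_0^{T-t}e^{-\rho s}f_{\alpha_s}(t+s,X_s)\,ds+g(X_{T-t})\Big].
\end{gather*}
Throughout we make the following assumption.
\begin{itemize}
\item[(H)] The functions $b_a,\sigma_a,f_a$ are continuous in $a$. They and $g$ are bounded, Lipschitz in $(t,x)$, and have $x$-derivatives that are Lipschitz in $x$. All these bounds are at most $\Lambda$.
\end{itemize}
We also assume that one of two cases holds.
\begin{itemize}
\item[(F)] $T<\infty$ and $\rho=0$. Any discounting is included in $f$ and $g$.
\item[(I)] $T=\infty$, $g=0$ and $\rho\ge\rho_0$, where $\rho_0=\rho_0(\Lambda,d,m)>0$ comes from Lemma~\ref{lem:basic}.
\end{itemize}
Constants $c,C>0$ may change from line to line. They depend only on $\Lambda,d,m$, and on $T$ or $\rho$. Matrices carry the Frobenius norm.

The frictionless value is $V=\sup_\alpha J$. The value under periodic review, $V^\Delta$, is the supremum of $J$ over controls that are constant on each interval $[j\Delta,(j+1)\Delta)$.

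A \emph{switching control} equals $a_j$ on $[\tau_j,\tau_{j+1})$, where $0=\tau_0\le\tau_1\le\dots$ are stopping times tending to infinity and $a_j$ is known at time $\tau_j$. Set
\[
 N(\alpha)=\E\sum_{j\ge1}e^{-\rho\tau_j}1_{\{\tau_j<\infty\}},\qquad
 W_a=\sup_{\alpha:\,a_0=a}\big(J(\cdot\,;\alpha)-KN(\alpha)\big),\qquad V_K=\sup_{a\in A} W_a .
\]
In case (F), $N(\alpha)$ is the expected number of switches.

It is convenient to define these functions for all $t\in\R$. In case (F) we cut off $b,\sigma,f$ so that they vanish for $t\le-1$, without changing them for $t\ge0$. For $t>T$ we put $J(t,x;\alpha)=g(x)-C_0(t-T)$, with $C_0$ a large constant.

\subsection{Hamilton-Jacobi-Bellman Formulation}

With
\[
 \cL_aU=\partial_tU+b_a\cdot\nabla U+\tfrac12\tr(\sigma_a^{\top}D^2U\,\sigma_a)-\rho U,
\]
the HJB equation is $\sup_a(\cL_aV+f_a)=0$. We use the standard comparison theorem in the following form; see~\cite[Chapter~V]{FS} and~\cite[Proposition~2.1]{BJ}. Case (I) follows from the finite-horizon case by letting the horizon tend to infinity.

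\begin{theorem}\label{thm:comparison}
Let $U$ be bounded and Lipschitz on $[0,T)\times\R^d$, and let $\delta\ge0$. Suppose that $\cL_a\varphi+f_a\le\delta$ for all $a$ at every point where a smooth function $\varphi$ touches $U$ from below. In case \textup{(F)}, suppose also that $U(T,\cdot)\ge g-\delta$. Then $V\le U+C\delta$.
\end{theorem}

The next facts are also standard. They are all that we need to know about the constrained problems.

\begin{lemma}\label{lem:basic}
Let $W$ be $V^\Delta$ or one of the functions $W_a$.
\begin{itemize}
\item[(i)] $W$ is $C$-Lipschitz on $\R\times\R^d$, and $W+C|x|^2$ is convex in $x$. Also $|W|\le C$ for $t\le T$.
\item[(ii)] $|W_a-W_{a'}|\le K$ for all $a,a'\in A$.
\item[(iii)] If $X$ starts from $(t,x)$ and uses the constant action $a$, then
\begin{equation}\label{eq:dpp}
 W(t,x)\ge\E\Big[\int_0^se^{-\rho r}f_a(t+r,X_r)\,dr+e^{-\rho s}W(t+s,X_s)\Big].
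\end{equation}
This holds for $W=W_a$ and all $s>0$, and for $W=V^\Delta$ with $s=\Delta$ and all $a$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a control. It\^o's formula and Gronwall's inequality give
\[
 \E|X^{t,x}_s-X^{t',x'}_s|^4\le Ce^{Cs}\big(|t-t'|+|x-x'|\big)^4,\qquad
 \E|X_s^{t,x+e}+X_s^{t,x-e}-2X_s^{t,x}|^2\le Ce^{Cs}|e|^4,
\]
with $C=C(\Lambda,d,m)$. In case (I) we choose $\rho_0$ larger than these growth rates. In case (F) the coefficients act only during a bounded period, so $e^{Cs}$ may be replaced by a constant. Moreover $|\E g(X_s)-\E g(X_{s'})|\le C|s-s'|$, because $g\in C^{1,1}$. Thus each $J(\cdot\,;\alpha)$ is bounded for $t\le T$, Lipschitz and semiconvex, uniformly in $\alpha$. Since $N(\alpha)$ does not depend on $(t,x)$, taking suprema gives (i).

An immediate switch gives (ii). For (iii), hold $a$ until time $s$ and then use a nearly optimal control. By the uniform Lipschitz bound, that control can be selected on a countable partition of the values of $X_s$. In case (F), the inequality persists beyond time $T$ by It\^o's formula for $g$, provided $C_0$ is large.
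\end{proof}

\section{Switching Cost Mechanism}
\label{sec:K}

Each $W_a$ is a supersolution for its own action, and we need one supersolution for all actions. Barles and Jakobsen~\cite{BJ}, following a suggestion of P.-L.~Lions, use the fact that mollifications of the $W_a$ at width $\varepsilon$ have second derivatives within $CK/\varepsilon^2$ of each other. Their total error is $\varepsilon+K/\varepsilon^2$.

We use the same fact after a change of variables. We take an inf-convolution with a \emph{fixed} parameter, mollify it, and return by a sup-convolution. The pair of convolutions is due to Lasry and Lions~\cite{LL}; Bernard~\cite{Bernard} used a related pair to construct $C^{1,1}$ subsolutions of first-order equations. Here the inf-convolution is not close to $W_a$ and solves a different equation. What matters is that it is $C^{1,1}$ and can be inverted.

\subsection{Transformed HJB Model}

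\begin{proposition}\label{prop:common}
Let $0<K\le1$, and let $(W_a)_{a\in A}$ be any family with the properties in Lemma~\ref{lem:basic}. Put $\delta=K^{1/2}$. If $\sigma=0$ and $b_a,f_a,W_a$ do not depend on $t$, put $\delta=K^{2/3}$ instead. Then there is a smooth Lipschitz function $U$ such that
\[
 |U-W_a|\le C\delta\quad\text{and}\quad \cL_aU+f_a\le C\delta\qquad\text{for all }a\in A .
\]
\end{proposition}

\begin{proof}
Let $L$ be a common Lipschitz constant of the $W_a$. Fix a constant $\lambda\ge1$ such that every $W_a+\frac\lambda4|x|^2$ is convex in $x$, and set $\varepsilon=\sqrt\delta$.

\emph{Step 1: the change of variables.} Define
\[
 v_a(t,z)=\min_y\Big\{W_a(t,y)+\frac\lambda2|y-z|^2\Big\}.
\]
This function is $L$-Lipschitz, and $v_a-\frac\lambda2|z|^2$ is concave in $z$. The quadratic form $\frac12|y-z|^2+\frac12|z|^2-\frac14|y|^2$ is nonnegative. Hence $v_a+\frac\lambda2|z|^2$ is a partial minimum of a jointly convex function, and is convex in $z$. So $v_a(t,\cdot)\in C^{1,1}$ and $-\lambda I\le D^2v_a\le\lambda I$. Interpolating with the Lipschitz bound in time gives
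\begin{equation}\label{eq:grad}
 |\nabla v_a(t,z)-\nabla v_a(t',z')|\le C\big(|z-z'|+|t-t'|^{1/2}\big).
\end{equation}
With $p=\nabla v_a(t,z)$, the minimizer is $y=z-p/\lambda$, and $W_a(t,y)=v_a(t,z)-|p|^2/(2\lambda)$.

Fix a matrix $\Gamma\in\R^{d\times m}$. Let $X$ start from $(t,y)$ with the constant action $a$. By the definition of $v_a$,
\[
 v_a(t+s,z+\Gamma B_s)\le W_a(t+s,X_s)+\frac\lambda2\Big|(X_s-y-\Gamma B_s)-\frac p\lambda\Big|^2 .
\]
The expectation of the last term is
\[
 \frac{|p|^2}{2\lambda}-s\,b_a(t,y)\cdot p+\frac{\lambda s}2|\sigma_a(t,y)-\Gamma|^2+o(s).
\]
By~\eqref{eq:dpp}, the expectation of the first is at most $W_a(t,y)+s(\rho W_a-f_a)(t,y)+o(s)$. Both remainders are uniform in $(t,z)$. Therefore
\begin{equation}\label{eq:transformed}
 \frac{\E v_a(t+s,z+\Gamma B_s)-v_a(t,z)}s-\rho v_a(t,z)+\cH_a^\Gamma\big(t,z,\nabla v_a(t,z)\big)\le o(1),
\end{equation}
where
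\[
 \cH_a^\Gamma(t,z,p)=b_a(t,y)\cdot p+f_a(t,y)+\frac{\rho|p|^2}{2\lambda}-\frac\lambda2|\sigma_a(t,y)-\Gamma|^2,
 \qquad y=z-\frac p\lambda .
\]
The part of $\cH_a^\Gamma$ that is quadratic in $\Gamma$ is constant in $(t,z,p)$. So on $\{|p|\le L\}$ the function $\cH_a^\Gamma$ is Lipschitz, and its $(z,p)$-gradient is Lipschitz in $(z,p)$, both with constant $C(1+|\Gamma|)$.

\emph{Step 2: mollification.} Let $\eta_\varepsilon$ be a standard even mollifier with width $\varepsilon^2$ in time and $\varepsilon$ in space, and put $u_a=\eta_\varepsilon*v_a$. Since $v_a$ is Lipschitz in time and $C^{1,1}$ in space,
\begin{equation}\label{eq:uv}
 |u_a-v_a|\le C\varepsilon^2 .
\end{equation}
Let $(t',z')$ have the density $\eta_\varepsilon$ centered at $(t,z)$. The pair $(z',\nabla v_a(t',z'))$ has mean $(z,\nabla u_a(t,z))$. By~\eqref{eq:grad} it stays within $C\varepsilon$ of that mean. Replace $t'$ by $t$ in the first argument of $\cH_a^\Gamma$ and expand around the mean. The linear term averages to zero, so
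\[
 \big|\eta_\varepsilon*[\cH_a^\Gamma(\cdot,\nabla v_a)]-\cH_a^\Gamma(\cdot,\nabla u_a)\big|\le C\varepsilon^2(1+|\Gamma|).
\]
The difference quotient in~\eqref{eq:transformed} commutes with convolution. Convolving and letting $s\to0$, we obtain
\begin{equation}\label{eq:ua}
 \partial_tu_a+\tfrac12\tr(\Gamma^\top D^2u_a\Gamma)-\rho u_a+\cH_a^\Gamma(\cdot,\nabla u_a)\le C\varepsilon^2(1+|\Gamma|).
\end{equation}

\emph{Step 3: one function for all actions.} Fix $a_*\in A$ and put $u=u_{a_*}$. Since $|v_a-v_{a_*}|\le K$,
\[
 |u-u_a|\le K,\qquad |\nabla(u-u_a)|\le\frac{CK}{\varepsilon},\qquad
 |\partial_t(u-u_a)|+|D^2(u-u_a)|\le\frac{CK}{\varepsilon^2}.
\]
If $\delta=K^{1/2}$, then $K/\varepsilon^2=\delta$. Thus~\eqref{eq:ua} gives, for all $a$ and $\Gamma$,
\begin{equation}\label{eq:u}
 \partial_tu+\tfrac12\tr(\Gamma^\top D^2u\,\Gamma)-\rho u+\cH_a^\Gamma(\cdot,\nabla u)\le C_1\delta(1+|\Gamma|^2).
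\end{equation}
In the deterministic autonomous case we need only $\Gamma=0$. Then~\eqref{eq:ua} contains no time derivative and no second derivative. As $K/\varepsilon=\delta$ in that case, \eqref{eq:u} again holds for $\Gamma=0$.

\emph{Step 4: return to the original variables.} Set $\lambda'=\lambda+(4C_1+2)\delta$ and
\[
 U(t,x)=\max_z\Big\{u(t,z)-\frac{\lambda'}2|x-z|^2\Big\}.
\]
Because $D^2u\le\lambda I<\lambda'I$, the maximizer $z=z(t,x)$ is unique and smooth. With $p=\nabla u(t,z)$ we have
\[
 x=z-\frac p{\lambda'},\qquad U=u-\frac{|p|^2}{2\lambda'},\qquad \nabla U=p,\qquad \partial_tU=\partial_tu .
\]
Write $\sigma=\sigma_a(t,x)$ and choose $\Gamma=(D_xz)\sigma=(I-D^2u/\lambda')^{-1}\sigma$, which vanishes if $\sigma=0$. Then $D^2U\sigma=D^2u\,\Gamma=\lambda'(\Gamma-\sigma)$. With $r=|\Gamma-\sigma|$, it follows that
\[
 \tr(\sigma^\top D^2U\sigma)=\tr(\Gamma^\top D^2u\,\Gamma)-\lambda'r^2 .
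\]
The point $y=z-p/\lambda$ is within $C\delta$ of $x$, and $|\Gamma|^2\le C+2r^2$. Hence~\eqref{eq:u} yields
\begin{align*}
 \cL_aU+f_a&\le C\delta+2C_1\delta r^2+\frac\lambda2(r+C\delta)^2-\frac{\lambda'}2r^2\\
 &\le\delta\,(C+Cr-r^2)\le C\delta .
\end{align*}
The small increase of $\lambda$ has absorbed the terms in $\Gamma$, which can be large near a kink.

Finally, $v_a(t,z)-\frac\lambda2|x-z|^2\le W_a(t,x)$ for every $z$. Equality holds at $z=x+q/\lambda$, where $q$ is a subgradient of the semiconvex function $W_a(t,\cdot)$ at $x$, and $|q|\le L$. By~\eqref{eq:uv} we have $|u-v_a|\le C\delta$. Since also $0\le\lambda'-\lambda\le C\delta$, we conclude that $|U-W_a|\le C\delta$.
\end{proof}

\subsection{The Cost of Switching}

\begin{theorem}\label{thm:K}
Assume \textup{(H)} and either \textup{(F)} or \textup{(I)}. For $0<K\le1$,
\[
 0\le V-V_K\le CK^{1/2}\qquad\text{on }[0,T)\times\R^d .
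\]
If in addition $\sigma=0$, and the $(t,x)$-gradients of $b_a$ and $f_a$ are $\Lambda$-Lipschitz in $(t,x)$, then $V-V_K\le CK^{2/3}$.
\end{theorem}

\begin{proof}
Clearly $V_K\le V$. The first upper bound follows from Proposition~\ref{prop:common} and Theorem~\ref{thm:comparison}, since $W_a(T,\cdot)=g$ in case (F).

For the second we make the problem autonomous. In case (I) it suffices to regard $(t,x)$ as the state, with $\rho_0$ chosen for this larger system.

In case (F), fix $t_0\in[0,T)$. Put $\vartheta=t_0+(T-t_0)\vartheta_0$, where $\vartheta_0$ is a fixed smooth function that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and increases strictly in between. Take $(s,x)$ as the state, with velocity and running reward
\[
 \big(1,\ \vartheta'(s)\,b_a(\vartheta(s),x)\big)\qquad\text{and}\qquad \vartheta'(s)\,f_a(\vartheta(s),x).
\]
These are bounded in $C^{1,1}$. The coordinate $x$ stops moving at $s=1$, and we pay $g$ at its final position. Let $\widehat W_a(s,x)$ be the values with switching cost $K$.

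On $\{s>-1\}$ these are the values of a problem of fixed duration $2$. The proof of Lemma~\ref{lem:basic} shows that they are bounded, Lipschitz and semiconvex there, jointly in $(s,x)$. On $\{s\le0\}$ they do not depend on $s$. So they have these properties on all of $\R^{1+d}$. They also satisfy parts (ii) and (iii) of the lemma.

Apply Proposition~\ref{prop:common} with $\delta=K^{2/3}$, and integrate its differential inequality along any trajectory from $s=0$ to $s=1$. Since $\widehat W_a(1,\cdot)=g$, the payoff of that trajectory is at most $\widehat W_a(0,x)+C\delta$. The time change preserves payoffs and numbers of switches, so $V(t_0,x)\le W_a(t_0,x)+C\delta$.
\end{proof}

\begin{corollary}\label{cor:N}
Assume \textup{(H)} and \textup{(F)}. For every initial point in $[0,T)\times\R^d$ and every $N\ge1$, some control with at most $N$ switches in expectation earns at least $V-C/N$. Under the additional hypotheses of Theorem~\ref{thm:K}, some nonrandom control with at most $N$ switches earns at least $V-C/N^2$.
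\end{corollary}

\begin{proof}
Let $\gamma=1/2$ or $\gamma=2/3$, respectively. A control that is within $K$ of optimal for $V_K$ satisfies $(V-J)+KN(\alpha)\le C'K^\gamma$, and both terms on the left are nonnegative. Choose $K$ with $C'K^{\gamma-1}=N$. If this would give $K>1$, use a constant control. Without noise, some realization of $\alpha$ satisfies the same inequality.
\end{proof}

\begin{remark}
In~\cite{BJ} the actions are divided into groups, and only a change of group is charged. The resulting value lies between $V_K-K$ and $V$. Under our assumptions it therefore obeys the same bounds.
\end{remark}

\section{Periodic Review Mechanism}
\label{sec:Delta}

A seller who pays for each switch may still choose when to act. We now remove that freedom. Inequality~\eqref{eq:dpp} is then available only over a whole period, so we must smooth over a region larger than one step of the diffusion. At the same time the region must be thin across the kinks of the value function. We let a minimization choose its shape at each point. The penalty is the log-determinant familiar from John's ellipsoid and from the entropy of a Gaussian law.

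\begin{theorem}\label{thm:Delta}
Assume \textup{(H)} and either \textup{(F)} or \textup{(I)}. For $0<\Delta\le1/2$,
\[
 0\le V-V^\Delta\le C\Delta\log^3(1/\Delta)\qquad\text{on }[0,T)\times\R^d .
\]
\end{theorem}

Write $\xi=(\xi_0,\xi')\in\R\times\R^d$, put $q=d+4$, and let $k$ be the probability density proportional to $(1+|\xi|^2)^{-q}$. The next lemma turns an inequality averaged over one period into an instantaneous one. It is proved in the Appendix.

\begin{lemma}\label{lem:deconv}
There are $\eta_0,c,C>0$, depending only on $d$ and $m$, with the following property. Let $0<\eta\le\eta_0$ and $0\le\hat\rho\le\eta$. Let $\Xi$ be a diffusion in $\R^{1+d}$ whose drift $\hat\beta$ and volatility $\hat\Gamma$ are affine, with
\[
 |\hat\beta(\xi)|\le\eta(1+|\xi|),\qquad |\hat\Gamma(\xi)|^2\le\eta(1+|\xi|)^2 .
\]
Put $P_sG(\xi)=e^{-\hat\rho s}\E_\xi G(\Xi_s)$. If $G$ is continuous, $|G|\le Q(1+|\xi|^4)$, and $\int_0^1P_sG\,ds\le0$ everywhere, then
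\[
 \int Gk\,d\xi\le CQe^{-c/\sqrt\eta}.
\]
\end{lemma}

\subsection{Constructing the Supersolution}

\begin{proof}[Proof of Theorem~\ref{thm:Delta}]
Only the upper bound for small $\Delta$ needs proof. Put $W=V^\Delta$ and $\delta=\Delta/\theta$. We choose $\theta$ at the end, so that both $\theta$ and $\delta$ are small. No constant depends on either of them.

\emph{Step 1: room to perturb the coefficients.} We construct a smooth function $w$ with
\begin{equation}\label{eq:w}
 |w-W|\le C\delta,\qquad |\partial_tw|+|\nabla w|\le C,\qquad -C_2I\le D^2w\le\frac2\delta I
\end{equation}
and the following property. Let $a\in A$, let $\beta$ and $\Gamma$ be affine functions of $y\in\R^d$, and let $dY=\beta(Y)\,ds+\Gamma(Y)\,dB$ with $Y_0=y$. Then, for all $(t,y)$,
\begin{equation}\label{eq:step}
 \E\Big[e^{-\rho\Delta}w(t+\Delta,Y_\Delta)+\int_0^\Delta e^{-\rho s}F(t+s,Y_s)\,ds\Big]\le w(t,y),
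\end{equation}
where
\[
 F=f_a-C\delta-\frac C\delta\,\cE,\qquad \cE=|\beta-b_a|^2+|\Gamma-\sigma_a|^2 .
\]

Start with $w_0(t,y)=\min_x\{W(t,x)+|x-y|^2/\delta\}$. The minimizer $x$ satisfies $|x-y|\le C\delta$. The joint convexity argument in Proposition~\ref{prop:common} shows that $w_0$ satisfies~\eqref{eq:w} in the weak sense. Let $X$ start from $(t,x)$ with the constant action $a$, and put $S=\E\int_0^\Delta\cE(t+s,Y_s)\,ds$. Since $b_a$ and $\sigma_a$ are Lipschitz, Gronwall's inequality gives
\[
 \E|X_s-Y_s|^2\le e^{Cs}\big(|x-y|^2+CS\big)\le|x-y|^2+C\Delta\delta^2+CS,\qquad s\le\Delta .
\]
We also have
\begin{gather*}
 w_0(t+\Delta,Y_\Delta)\le W(t+\Delta,X_\Delta)+|X_\Delta-Y_\Delta|^2/\delta,\\
 f_a(t+s,Y_s)\le f_a(t+s,X_s)+C\delta+C|X_s-Y_s|^2/\delta .
\end{gather*}
Together with~\eqref{eq:dpp}, these prove~\eqref{eq:step} for $w_0$.

A translation by at most $\delta$ in $(t,y)$ changes the data by at most $C\delta$. So all such translates of $w_0$ satisfy~\eqref{eq:step} with a larger $C$. Let $w$ be their average against a smooth mollifier. This last operation is Krylov's shaking of the coefficients~\cite{Krylov00}.

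\emph{Step 2: the shape of the kernel.} For an invertible $d\times d$ matrix $M$ and a large constant $\lambda$, define
\begin{gather*}
 \Psi(t,x,M)=\int w(t+\delta\xi_0,\,x+M\xi')\,k(\xi)\,d\xi+\lambda|M|^2-\delta\log|\det M|,\\
 U(t,x)=\min_M\Psi(t,x,M).
\end{gather*}
By~\eqref{eq:w} and the symmetry of $k$, the integral is at least $w(t,x)-C\delta-C|M|^2$. For large $\lambda$ it follows that the minimum is attained and that $U\ge w-C\delta$. Testing with $M=\delta I$ gives an upper bound, so
\begin{equation}\label{eq:UW}
 W-C\delta\le U\le W+C\delta\log(1/\delta).
\end{equation}
As an infimum of uniformly Lipschitz functions, $U$ is Lipschitz.

Fix $(t,x)$, a minimizer $M$ and an action $a$. Inside integrals over $\xi$, functions of time and state will be evaluated at $(t+\delta\xi_0,x+M\xi')$. The first-order condition for $M$ is
\begin{equation}\label{eq:foc}
 \int\nabla w\,(\xi')^\top k\,d\xi+2\lambda M=\delta M^{-\top}.
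\end{equation}
Put $\bar k=(1+|\xi|^2)k/(2q-2)$, so that $\xi'k=-\nabla_{\xi'}\bar k$. Integration by parts shows that the integral in~\eqref{eq:foc} is $HM$, where $H=\int D^2w\,\bar k\,d\xi$. Hence
\begin{equation}\label{eq:H}
 \delta|M^{-1}\zeta|^2=\zeta^\top H\zeta+2\lambda|\zeta|^2\qquad\text{for all }\zeta\in\R^d .
\end{equation}
We may take $\lambda$ so large that $H\ge-\lambda I$. Then~\eqref{eq:H} bounds $M$, and~\eqref{eq:foc} with $|\nabla w|\le C$ bounds its inverse:
\begin{equation}\label{eq:M}
 |M|\le C\delta^{1/2},\qquad |M^{-1}|\le C\delta^{-1}.
\end{equation}

\emph{Step 3: the kernel is wide in the directions of the noise.} With $\sigma=\sigma_a(t,x)$, we claim that
\begin{equation}\label{eq:wide}
 |M^{-1}\sigma|\le C\delta^{-1/2}.
\end{equation}
Apply~\eqref{eq:step} at $(t',y)=(t+\delta\xi_0,x+M\xi')$ with the constant coefficients $\beta=b_a(t,x)$ and $\Gamma=\sigma$. By~\eqref{eq:M}, the expectation of $\cE$ along this process is at most $C\delta(1+|\xi|^2)$. Since $w$ is Lipschitz and $\rho w$ is bounded,
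\[
 \E w(t',y+\sigma B_\Delta)-w(t',y)\le C\Delta(1+|\xi|^2).
\]
The same bound holds for $\bar w=w+C_2|y|^2/2$, which is convex in $y$.

Let $\zeta$ be a nonzero column of $\sigma$, and put $r_0=\sqrt{2\Delta/\pi}$. Condition on the sign of the corresponding component of $B_\Delta$ and use Jensen's inequality. For $r=r_0$ this gives
\begin{equation}\label{eq:second}
 \bar w(t',y+r\zeta)+\bar w(t',y-r\zeta)-2\bar w(t',y)\le C\Delta(1+|\xi|^2).
\end{equation}
By convexity, \eqref{eq:second} also holds for $0\le r\le r_0$. Choose $r=\min(r_0,1/|M^{-1}\zeta|)$ and integrate against $\bar k$.The left side of~\eqref{eq:second} is $\int_{-r}^r(r-|s|)\,\zeta^\top D^2\bar w(t',y+s\zeta)\zeta\,ds$. The integrand is nonnegative, and the shift $s\zeta$ has length at most one in the variable $\xi$. Since $\bar k(\xi-e)\ge c\bar k(\xi)$ for $|e|\le1$, we obtain $r^2\zeta^\top H\zeta\le C\Delta$. By~\eqref{eq:H},
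\[
 r^2\delta|M^{-1}\zeta|^2\le C\Delta .
\]
If $r<r_0$, this says that $\delta\le C\Delta$, which is false for small $\theta$. So $r=r_0$, and~\eqref{eq:wide} follows.

\emph{Step 4: from one period to one instant.} Now choose the linearized coefficients
\[
 \beta(y)=b_a(t,x)+D_xb_a(t,x)(y-x),\qquad
 \Gamma^j(y)=\sigma^j_a(t,x)+D_x\sigma^j_a(t,x)(y-x),
\]
where $j$ labels the columns. By (H) and~\eqref{eq:M}, $\cE\le C\delta^2(1+|\xi|^4)$. Taylor's formula for $f_a$ and the symmetry of $k$ then give
\begin{equation}\label{eq:F}
 \int Fk\,d\xi\ge f_a(t,x)-C\delta .
\end{equation}
Set
\[
 G=\partial_tw+\beta\cdot\nabla w+\tfrac12\tr(\Gamma^\top D^2w\,\Gamma)-\rho w+F .
\]
By~\eqref{eq:w}, $|G|\le C\delta^{-1}(1+|\xi|^4)$. By It\^o's formula, \eqref{eq:step} says that
\[
 \E\int_0^\Delta e^{-\rho s}G(t'+s,Y_s)\,ds\le0
\]
from every initial point $(t',y)$.

Pass to the variable $\xi$ and measure time in units of $\Delta$. The drift, volatility and discount rate become
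\[
 \hat\beta=(\theta,\ \Delta M^{-1}\beta),\qquad \hat\Gamma=(0,\ \sqrt\Delta\,M^{-1}\Gamma),\qquad \hat\rho=\rho\Delta .
\]
By~\eqref{eq:M} we have $|M^{-1}|\,|M|\le C\delta^{-1/2}$. With~\eqref{eq:wide}, this gives
\[
 |M^{-1}\beta|\le C\delta^{-1}(1+|\xi|),\qquad |M^{-1}\Gamma|\le C\delta^{-1/2}(1+|\xi|).
\]
So Lemma~\ref{lem:deconv} applies with $\eta=C\theta$. Choose $\theta=c_0/\log^2(1/\Delta)$, with $c_0$ small enough that its exponential factor is at most $\Delta^2$. Then
\begin{equation}\label{eq:G}
 \int Gk\,d\xi\le C\delta^{-1}\Delta^2\le C\delta .
\end{equation}

\emph{Step 5: the supersolution inequality.} Suppose that a smooth $\varphi$ touches $U$ from below at $(t,x)$. All coefficients in this step are taken at that point. For small $s$,
\[
 \varphi(t,x+s\sigma_a^j)\le\Psi\big(t,\ x+s\sigma_a^j,\ (I+sD_x\sigma_a^j)M\big),
\]
with equality at $s=0$. On the right, the spatial argument of $w$ is $y+s\Gamma^j(y)$, where $y=x+M\xi'$. The two penalty terms have first and second $s$-derivatives of size $O(\delta)$ at $s=0$. This follows from~\eqref{eq:M} for the first term and from the multiplicativity of the determinant for the second. Comparing second derivatives, we get
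\[
 (\sigma_a^j)^\top D^2\varphi\,\sigma_a^j\le\int(\Gamma^j)^\top D^2w\,\Gamma^j\,k\,d\xi+C\delta .
\]
Comparing first derivatives along $s\mapsto\big(t+s,\ x+sb_a,\ (I+sD_xb_a)M\big)$ gives
\[
 \partial_t\varphi+b_a\cdot\nabla\varphi\le\int(\partial_tw+\beta\cdot\nabla w)\,k\,d\xi+C\delta .
\]
Finally, $|\det M|\le1$ for small $\delta$, so $\varphi(t,x)=U(t,x)\ge\int wk\,d\xi$. Combining these inequalities with~\eqref{eq:F} and~\eqref{eq:G}, we find
\[
 \cL_a\varphi+f_a\le\int Gk\,d\xi+C\delta\le C\delta .
\]
This holds for every $a$. Theorem~\ref{thm:comparison} and~\eqref{eq:UW} now give $V\le V^\Delta+C\delta\log(1/\delta)$. Since $\delta=\Delta\log^2(1/\Delta)/c_0$, the theorem follows.
\end{proof}

\subsection{Imitating an Arbitrary Policy}

The constant in Theorem~\ref{thm:Delta} is uniform over payoffs. As a result, one pulsed policy can imitate a given policy for all smooth objectives at once.

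\begin{corollary}
Assume \textup{(H)} and \textup{(F)}, and let $X$ be driven from $(0,x)$ by any control. For $0<\Delta\le1/2$ there is a finite lottery over controls with review period $\Delta$, drawn at time zero, whose state $X'$ satisfies
\[
 \sup_{\|\psi\|_{C^{1,1}}\le1}\big|\E\psi(X'_T)-\E\psi(X_T)\big|\le C\Delta\log^3(1/\Delta).
\]
\end{corollary}

\begin{proof}
The unit ball of $C^{1,1}(\R^d)$ is convex, and it is compact for locally uniform convergence. The quantity $\E\psi(X'_T)-\E\psi(X_T)$ is continuous and linear in $\psi$ on this ball, and affine in the lottery. Apply Theorem~\ref{thm:Delta} with $f=0$ and $g=\psi$. For each $\psi$, the supremum over lotteries is at least $-C\Delta\log^3(1/\Delta)$. By the minimax theorem~\cite{Sion}, one lottery achieves this bound for all $\psi$, with $2C$ in place of $C$. Now use both $\psi$ and $-\psi$.
\end{proof}

\section{Reduced Models and Lower Bounds}
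\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are problems with $d=m=1$, $T=1$ and $g=0$ that have the following losses at $(t,x)=(0,0)$.
\begin{itemize}
\item[(a)] With smooth data and $A=[-1,1]$: $V-V_K\ge cK^{1/2}$ and $V-V^\Delta\ge c\Delta$, for small $K$ and $\Delta$.
\item[(b)] With smooth data, no noise and two actions: $V-V_K\ge cK^{2/3}$ for small $K$.
\item[(c)] With two actions, and data that are Lipschitz $(n=1)$ or satisfy \textup{(H)} $(n=2)$: along a sequence $K\to0$,
\[
 V-V_K\ge cK^{n/(n+2)}/\log^2(1/K).
\]
\end{itemize}
\end{theorem}

Parts (a) and (b) are versions of the familiar tracking and chattering examples. We include the proofs for completeness.

\begin{proof}
(a) Let $X=B$ and $f_a(x)=-(a-\sin x)^2$, so that $V=0$. If $s$ is the last review date before time $r$, the expected loss rate at $r$ is at least
\[
 \E\operatorname{Var}(\sin B_r\mid B_s)\ge c(r-s)\,\E\cos^2B_s\ge c(r-s)/2 .
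\]
Integration gives the bound for $V^\Delta$.

For switching costs, take a smooth $\psi:\R\to[0,1]$ that equals $u^2/2$ for $|u|\le1$ and $1$ for $|u|\ge2$. Define $\ell$ by $\ell^4=K\sup|\psi''|$, and put $u_s=(\sin B_s-\alpha_s)/\ell$. The process $K\psi(u_s)$ jumps by at most $K$ at a switch. It\^o's formula gives
\[
 -J+KN(\alpha)\ge\E\int_0^1\Big(\ell^2u_s^2+\frac K{2\ell^2}\psi''(u_s)\cos^2B_s\Big)ds-\frac{CK}\ell .
\]
Both for $|u_s|\le1$ and for $|u_s|>1$, the integrand is at least $K\cos^2B_s/(2\ell^2)$. So the loss is at least $cK^{1/2}-CK^{3/4}$.

(b) Let $\dot X=\alpha\in\{-1,1\}$, and let $f(x)=-x^2$ on $[-1,1]$. Fast alternation shows that $V(0,0)=0$. A spell of length $\ell$ loses at least $\ell^3/12$. Hence a control with $N$ switches loses at least $(N+1)^{-2}/12+KN$, which is at least $cK^{2/3}$.

(c) Choose disjoint intervals $I_j\subset(0,2)$ of length $j^{-2}$. Let $\chi_j$ be a copy of a fixed smooth cutoff with values in $[0,1]$, rescaled to have support in $I_j$. Put
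\[
 \ell_j=2^{-j},\qquad \psi_j(x)=\ell_j^{n+2}\chi_j(x)\sin(x/\ell_j),\qquad \phi=\tfrac12\sum_j\psi_j'' .
\]
The weak derivatives of $\phi$ up to order $n$ are bounded. Let $X=B$, $A=\{-1,1\}$ and $f_a=a\phi$, so that $V=\E\int_0^1|\phi(B_s)|\,ds$. Keep only the loss incurred in $I_j$, and apply It\^o's formula to $\alpha_s\psi_j(B_s)$:
\[
 V-J\ge\frac12\E\int_0^1\big(|\psi_j''|-\alpha_s\psi_j''\big)(B_s)\,ds
 \ge c\,\ell_j^nj^{-2}-2\ell_j^{n+2}\big(N(\alpha)+1\big)
\]
for large $j$. The choice $K=2\ell_j^{n+2}$ proves the claim.
\end{proof}

\begin{remark}
By part (c), the exponent $1/3$ of~\cite{BJ} cannot be raised for Lipschitz data, so Theorem~\ref{thm:K} needs some additional regularity. Under \textup{(H)}, its exponent $1/2$ cannot be raised even for a seller with only two activities.
\end{remark}

\section{Conclusions and Future Work}
\label{sec:conclusion}

We have determined the worst-case exponents for the price of pulsing, for bounded data that are Lipschitz in time and $C^{1,1}$ in the state, with a finite horizon or a large discount rate. They are $1/2$ in the switching cost and $1$ in the review period. On a finite horizon, a seller who fixes $N$ equally spaced dates in advance thus has the same guarantee, up to logarithms, as one who chooses $N$ switching times adaptively on average. Without noise, and with $C^{1,1}$ dependence on time, $N$ well-placed switches give a loss of order $N^{-2}$.

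Three questions remain. First, we do not know whether any logarithm is needed in Theorem~\ref{thm:Delta}. Two of its factors come from Lemma~\ref{lem:deconv} and one from the log-determinant. Second, the results do not cover an absorbing barrier such as the one at zero reputation in~\cite{BCC}, because a barrier can destroy semiconvexity when the noise is degenerate. On a finite horizon they do cover a smooth hazard of being delisted, by adding the survival probability to the state. Third, particular problems can converge faster than the worst case, as in~\cite{Dixit}. It would be of interest to find the leading term of the loss for a given problem with degenerate or controlled volatility.

\appendix
\section{Removing the Average over One Period}

We prove Lemma~\ref{lem:deconv}. Let $\cG$ be the generator of $P_s$, let $\cG^*$ be its formal adjoint, and put $k_j=(\cG^*)^jk$. Constants here depend only on $d$ and $m$.

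\subsection{Bounding the Kernels}

We claim that
\begin{equation}\label{eq:kj}
 |k_j|\le C(C_3\eta j^2)^j\,k,\qquad j\ge1 .
\end{equation}
For $0<r\le1/4$, let
\[
 \Omega_r=\{\xi\in\mathbb C^{1+d}:|\operatorname{Im}\xi|<r(1+|\operatorname{Re}\xi|)\},\qquad
 \|u\|_r=\sup_{\Omega_r}\,(1+|\operatorname{Re}\xi|)^{2q}|u(\xi)| .
\]
On $\Omega_{1/4}$ we have $\operatorname{Re}(1+\sum_i\xi_i^2)\ge\frac78(1+|\operatorname{Re}\xi|^2)$. So $k$ extends holomorphically, with $\|k\|_{1/4}\le C$.

In $\cG^*$, the coefficient of a derivative of order $i\le2$ is a polynomial of degree at most $i$, whose own coefficients are bounded by $C\eta$. If $r'<r$ and $\xi\in\Omega_{r'}$, the ball around $\xi$ of radius $\frac12(r-r')(1+|\operatorname{Re}\xi|)$ lies in $\Omega_r$. For holomorphic $u$, Cauchy's estimates on this ball give
\[
 \|\cG^*u\|_{r'}\le C\eta(r-r')^{-2}\|u\|_r .
\]
Applying this $j$ times, in equal steps from $r=1/4$ to $r=1/8$, proves~\eqref{eq:kj}.

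\subsection{Constructing a Nonnegative Test Function}

Put $\phi(s)=\int kP_sG\,d\xi$. The usual moment estimate gives $|P_sG|\le CQ(1+|\xi|^4)$ for $s\le1$. For every $j\ge0$ we have
\[
 \int k_j(P_sG-G)\,d\xi=\int_0^s\!\!\int k_{j+1}P_rG\,d\xi\,dr .
\]
For smooth compactly supported $G$, this is the backward Kolmogorov equation followed by integration by parts. Here $P_rG$ is smooth with bounded derivatives, because the stochastic flow is affine. Dominated convergence extends the identity to our $G$. Hence $\phi$ is smooth on $[0,1]$, and $\phi^{(j)}(s)=\int k_jP_sG\,d\xi$.

Let $\mathsf B_j$ be the Bernoulli polynomials, which satisfy $|\mathsf B_j|\le j!$ on $[0,1]$. For $l\ge1$, the Euler-Maclaurin formula reads
\[
 \phi(0)=\sum_{j=0}^l\frac{\mathsf B_j(0)}{j!}\int_0^1\phi^{(j)}(s)\,ds-\int_0^1\frac{\mathsf B_l(1-s)}{l!}\,\phi^{(l)}(s)\,ds .
\]
The sum equals
\[
 \int\tilde k\,\Big(\int_0^1P_sG\,ds\Big)d\xi,\qquad\text{where}\quad \tilde k=\sum_{j=0}^l\frac{\mathsf B_j(0)}{j!}\,k_j .
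\]
Choose $l=\lfloor(2C_3\eta)^{-1/2}\rfloor$, so that $C_3\eta j^2\le1/2$ for $j\le l$. By~\eqref{eq:kj},
\[
 |\tilde k-k|\le Ck\sum_{j\ge1}C_3\eta j^22^{1-j}\le C\eta k .
\]
For small $\eta_0$ we therefore have $l\ge1$ and $\tilde k\ge0$, and the sum is nonpositive by hypothesis. By~\eqref{eq:kj} again, the remainder is at most $CQ2^{-l}$. Thus $\int Gk\,d\xi=\phi(0)\le CQe^{-c/\sqrt\eta}$. \qed

\begin{thebibliography}{99}

\bibitem{AMS} A.~Altarovici, J.~Muhle-Karbe and H.~M.~Soner. Asymptotics for fixed transaction costs. \emph{Finance Stoch.} 19 (2015), 363--414.

\bibitem{BJ} G.~Barles and E.~R.~Jakobsen. Error bounds for monotone approximation schemes for parabolic Hamilton-Jacobi-Bellman equations. \emph{Math. Comp.} 76 (2007), 1861--1893. arXiv:math/0601636.

\bibitem{Bernard} P.~Bernard. Existence of $C^{1,1}$ critical sub-solutions of the Hamilton-Jacobi equation on compact manifolds. \emph{Ann. Sci. \'Ecole Norm. Sup.} 40 (2007), 445--452.

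\bibitem{BCC} M.~Bradonji\'c, M.~Causley and A.~Cohen. Stochastic optimal control for online seller under reputational mechanisms. arXiv:1103.1918.

\bibitem{CGPT} M.~Caponigro, R.~Ghezzi, B.~Piccoli and E.~Tr\'elat. Regularization of chattering phenomena via bounded variation controls. \emph{IEEE Trans. Automat. Control} 63 (2018).

\bibitem{CDE} I.~Capuzzo Dolcetta and L.~C.~Evans. Optimal switching for ordinary differential equations. \emph{SIAM J. Control Optim.} 22 (1984), 143--161.

\bibitem{Dixit} A.~Dixit. Analytical approximations in models of hysteresis. \emph{Rev. Econom. Stud.} 58 (1991), 141--151.

\bibitem{EF} L.~C.~Evans and A.~Friedman. Optimal stochastic switching and the Dirichlet problem for the Bellman equation. \emph{Trans. Amer. Math. Soc.} 253 (1979), 365--389.

\bibitem{Feinberg} F.~M.~Feinberg. Pulsing policies for aggregate advertising models. \emph{Marketing Sci.} 11 (1992), 221--234.

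\bibitem{FS} W.~H.~Fleming and H.~M.~Soner. \emph{Controlled Markov Processes and Viscosity Solutions}, 2nd ed. Springer, 2006.

\bibitem{HaJeon} G.~Ha and J.~Jeon. Consumption and investment with multiple job-switching opportunities. arXiv:2611.00900.

\bibitem{HahnHyun} M.~Hahn and J.-S.~Hyun. Advertising cost interactions and the optimality of pulsing. \emph{Management Sci.} 37 (1991), 157--169.

\bibitem{JPR} E.~R.~Jakobsen, A.~Picarelli and C.~Reisinger. Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. \emph{Electron. Commun. Probab.} 24 (2019). arXiv:1901.01193.

\bibitem{Krylov99} N.~V.~Krylov. Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. \emph{Electron. J. Probab.} 4 (1999), no.~2.

\bibitem{Krylov00} N.~V.~Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. \emph{Probab. Theory Related Fields} 117 (2000), 1--16.

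\bibitem{LL} J.-M.~Lasry and P.-L.~Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.} 55 (1986), 257--266.

\bibitem{RF} C.~Reisinger and P.~Forsyth. Piecewise constant policy approximations to Hamilton-Jacobi-Bellman equations. arXiv:1503.05864.

\bibitem{SBD} S.~Sager, H.~G.~Bock and M.~Diehl. The integer approximation error in mixed-integer optimal control. \emph{Math. Program.} 133 (2012), 1--23.

\bibitem{Sasieni} M.~W.~Sasieni. Optimal advertising expenditure. \emph{Management Sci.} 18 (1971), P64--P72.

\bibitem{Sion} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.} 8 (1958), 171--176.

\bibitem{Veliov} V.~M.~Veliov. On the time-discretization of control systems. \emph{SIAM J. Control Optim.} 35 (1997), 1470--1486.

\bibitem{Zhong} T.~Zhong. The optimal cost of holding actions fixed in jump control. arXiv:2605.24878.

\end{thebibliography}
\end{document}
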